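\documentclass{article}
\usepackage{fullpage,mathtools,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\bn}{\bar\nu}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}

\title{A Critical Smoothness Constant for Log-PCA of Probability Measures:\\
Lower Bounds and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Zhu, Kim and Chen bound the error of log-PCA for random probability measures on $\R^m$ by a power of the error of the empirical barycenter. They assume densities bounded below and $\beta$-smooth transport potentials. We ask whether such a bound can be turned into a rate in the sample size, and find that the answer depends on the numerical value of $\beta$. For $\beta>1+\frac1{2m-2}$, the leading eigenvalue can converge arbitrarily slowly under their hypotheses, already for a population of $2m$ densities. For $\beta<1+\frac1{2m-1}$, log-PCA has a polynomial rate in every unbiased deformation model, without strong convexity or density bounds. If the potentials have Lipschitz Hessians, the transition occurs exactly at $\beta=1+\frac1{m-1}$: below it the eigenvalues converge at rate $n^{-1/2}$, and above it no estimator is uniformly consistent.
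\end{abstract}

\section{Introduction}

Principal component analysis (PCA) of bounded data in a Hilbert space estimates the covariance spectrum at rate $n^{-1/2}$. Log-PCA~\cite{Fletcher,Cazelles} carries the method over to probability measures $\nu_1,\dots,\nu_n$ on $\R^m$. One computes their Wasserstein barycenter $\bn_n$ and applies PCA to the optimal displacement fields from $\bn_n$ to the data. Both the fields and their inner product now depend on an estimated reference measure.

Xu, Zhu, Kim and Chen~\cite{XZKC} study this procedure under the name Wasserstein tangential PCA. Suppose that the data have densities bounded below on a bounded convex set, and that the potentials transporting the population barycenter $\bn$ to the data are $\beta$-smooth. Their Theorem~4.2 states that the empirical covariance operator, after parallel transport, has error
\begin{equation}\label{eq:source}
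O_p\bigl(\W_2(\bn_n,\bn)^{2^{-m}}\bigr).
\end{equation}
To obtain a rate in $n$, they turn to Gaussian data, or quote a barycenter theorem that needs $\alpha$-strongly convex potentials with $\beta-\alpha<1$. The optimal maps average to the identity, so $\beta\ge1$, and that condition is never met with $\alpha=0$. This leaves two questions.
\begin{enumerate}
\item Do the hypotheses behind~\eqref{eq:source} imply any rate in $n$?
\item Does the size of $\beta$ affect more than the constants?
\end{enumerate}

\subsection{Our contribution}

We answer the first question negatively and the second positively in every dimension $m\ge2$. The table gives the worst-case eigenvalue error over deformation models with $\beta$-smooth potentials (Definition~\ref{def:model}).
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|l}
Potentials & Log-PCA has a rate & No uniformly consistent estimator\\\hline
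$\beta$-smooth & $\beta<1+\frac1{2m-1}$ (polynomial) & $\beta>1+\frac1{2m-2}$\\
$\beta$-smooth, Lipschitz Hessian & $\beta<1+\frac1{m-1}$ ($n^{-1/2}$) & $\beta>1+\frac1{m-1}$
\end{tabular}
\end{center}
Thus the critical constant is $1+\frac1{2m}+O(m^{-2})$ in the first row and exactly $\frac m{m-1}$ in the second. For $\beta>1+\frac1{2m-2}$ we also construct a single population that satisfies all the hypotheses behind~\eqref{eq:source} and on which log-PCA is slower than any prescribed rate. In high dimension this happens although no optimal map stretches distances by more than a factor of about $1+\frac1{2m}$.

The main construction is a pair of distinct discrete measures that have the same image under each of several monotone maps averaging to the identity. It is built by induction on the dimension, and its Lipschitz constant is optimal among finite configurations.

\subsection{Related work}

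Log-PCA originates in~\cite{Fletcher} for manifolds and was compared with geodesic PCA of measures in~\cite{Cazelles}. Its statistical theory for Gaussian covariance flows is in~\cite{SP}. The parametric rate for barycenters under $\beta-\alpha<1$ is due to~\cite{LPRS}, and~\cite{CMRS} proves a variance inequality from strong convexity alone. Our upper bounds use no strong convexity.

The closest work is by Carlier, Delalande and M\'erigot~\cite{CDM}. They prove a polynomial rate for barycenters under assumptions that include two-sided density bounds; see~\cite{HZ} for recent stability estimates for multi-marginal maps. In~\cite[Section~1.2.3]{CDM} they perturb two discrete measures with a non-unique barycenter and obtain arbitrarily small H\"older exponents. We borrow the idea of perturbing a non-unique configuration. Their examples contain a discrete measure, and do not address sampling, the covariance spectrum or a threshold in $\beta$.

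Distinct point sets with equal linear projections are classical in tomography, where they are called switching components~\cite{Renyi,HK}. The alternating polygon and the convolution of dipoles used below come from there. Superposing hard instances at separated scales is a standard way to obtain slow rates~\cite{Devroye}.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:switch} states the geometric results and Section~\ref{sec:stat} their statistical consequences. The proofs are in the Appendix.

\section{Preliminaries on optimal transport}\label{sec:prelim}

Throughout, $m\ge2$, $\beta>1$, and $M\subset\R^m$ is compact and convex, with volume $|M|>0$ and diameter $D$. We call $\phi\colon\R^m\to\R$ \emph{$\beta$-smooth} if it is convex and $\nabla\phi$ is $\beta$-Lipschitz.

\paragraph{Wasserstein distances} We write $\W_1,\W_2$ for the Wasserstein distances on $\cP(M)$. For a signed measure $\sigma=\sigma^+-\sigma^-$ of mass zero, $\|\sigma\|$ is the supremum of $\int f\,d\sigma$ over $1$-Lipschitz $f$, so that $\|\mu-\mu'\|=\W_1(\mu,\mu')$. By duality and the gluing lemma, for continuous $T$,
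\begin{equation}\label{eq:lift}
\|T_\sharp\sigma\|=\min_\pi\int|T(x)-T(y)|\,d\pi(x,y),
\end{equation}
where $\pi$ ranges over the couplings of $\sigma^+$ and $\sigma^-$.

\paragraph{Barycenter} A barycenter of a law $\Omega$ on $\cP(M)$ minimizes $\mu\mapsto\int\W_2^2(\mu,\nu)\,d\Omega(\nu)$. It is unique if $\Omega$ is supported on finitely many absolutely continuous measures~\cite{AC}.

\paragraph{Duality gap} The following estimate is of a standard type; compare~\cite{Gigli,CMRS}.

\begin{lemma}\label{lem:gap}
Let $\phi$ be $\beta$-smooth, $T=\nabla\phi$, and let $\mu$, $\bn$ and $\nu=T_\sharp\bn$ lie in $\cP(M)$. Put
\[
G(\mu)=\tfrac12\W_2^2(\mu,\nu)-\tfrac12\W_2^2(\bn,\nu)+\int\bigl(\phi-\tfrac12|x|^2\bigr)\,d(\mu-\bn).
\]
For every optimal plan $\pi$ from $\mu$ to $\nu$,
\[
\frac1{2\beta}\int|y-T(x)|^2\,d\pi(x,y)\le G(\mu)\le D\,\W_1(T_\sharp\mu,\nu).
\]
\end{lemma}

Suppose that $\nu_i=(\nabla\phi_i)_\sharp\bn$, with gaps $G_i$, and that $\bn_n$ is a barycenter of $\sum_iw_i\delta_{\nu_i}$. Minimality of $\bn_n$ then reads
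\begin{equation}\label{eq:basic}
\sum_iw_iG_i(\bn_n)\le\sum_iw_iG_i(\mu)+\int\Bigl(\sum_iw_i\phi_i-\tfrac12|x|^2\Bigr)d(\bn_n-\mu),\qquad\mu\in\cP(M).
\end{equation}
If $\sum_iw_i\phi_i=|x|^2/2$, then $\bn$ is itself a barycenter, because $G_i\ge0$.

\paragraph{Log-PCA} The covariance operator of $\Omega$ at its barycenter is $\cC=\E[v\otimes v]$ on $L^2(\bn;\R^m)$, where $v=T_{\bn\to\nu}-\id$ is the optimal displacement to $\nu\sim\Omega$. Given an i.i.d.\ sample with barycenter $\bn_n$, put $\hat v_i=T_{\bn_n\to\nu_i}-\id$ and $\widehat\cC=n^{-1}\sum_i\hat v_i\otimes\hat v_i$. For singular data we allow any barycenter and any optimal plans, and take $T_{\bn_n\to\nu_i}(x)$ to be the conditional mean of the plan. The eigenvalues of $\cC$ and $\widehat\cC$, in decreasing order, are $\lambda_k$ and $\hat\lambda_k$.

\paragraph{Parallel transport} The tangent space at $\mu$ is the closure in $L^2(\mu;\R^m)$ of the gradients of smooth functions on $\R^m$. Along a regular geodesic, parallel transport $P$ is a unitary map of tangent spaces. It is the limit of a scheme that alternates translation by the flow with orthogonal projection~\cite{AG}. The loss in~\eqref{eq:source} is $\|P\widehat\cC P^{-1}-\cC\|_{\rm HS}$. It is at least $|\hat\lambda_1-\lambda_1|$, so our lower bounds apply to it, and to any other isometric alignment.

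\section{Switching systems}\label{sec:switch}

\begin{definition}[Switching system]
A \emph{$\beta$-switching system} consists of positive weights $p_1,\dots,p_N$ with sum one, $\beta$-smooth functions $\phi_i=|x|^2/2+u_i$ on $\R^m$, and a finitely supported signed measure $\sigma\ne0$, such that
\[
\sum_ip_iu_i=0\qquad\text{and}\qquad(\nabla\phi_i)_\sharp\sigma=0\quad\text{for all }i.
\]
It is \emph{compact} if every $u_i$ has compact support, and \emph{tilted} if $\int u_i\,d\sigma\neq0$ for some $i$.
\end{definition}

After normalization, $\sigma^+$ and $\sigma^-$ are two barycenters of the same $N$ measures. The familiar planar example has $\phi_1=x_1^2$, $\phi_2=x_2^2$ and alternating signs on the corners of a square, so that $\beta=2$. It is not tilted, and its two barycenters give the same covariance spectrum. A tilt makes sampling noise in the weights favor one barycenter over the other. Compactness lets us place the system inside $M$.

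\subsection{Existence for large $\beta$}

\begin{theorem}[Construction of switching systems]\label{thm:exist}\leavevmode
\begin{enumerate}
\item[(a)] If $\beta>1+\frac1{2m-2}$, there is a compact tilted $\beta$-switching system with $2m$ potentials.
\item[(b)] If $\beta>1+\frac1{m-1}$, there is one with $m+2$ potentials, all of class $C^\infty$.
\end{enumerate}
\end{theorem}

In the plane, the construction for (a) places radial dipoles with alternating signs at the vertices of a large regular polygon. One map collapses the dipoles, a second the even edges, and a third the odd edges. Along the polygon each of the two directions is collapsed by one map out of three, so the other two must stretch it by $3/2$. Revolving the configuration about a distant axis adds one dimension and two maps.

\subsection{Stability for small $\beta$}

Just below this range, a measure can be recovered from its images with a H\"older modulus.

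\begin{theorem}[Recovery from images]\label{thm:stable}
Let $\beta<1+\frac1{2m-1}$. There are $\gamma=\gamma(m,\beta)\in(0,1)$ and $C=C(m,\beta,D)$ with the following property. If $T_1,\dots,T_n$ are gradients of $\beta$-smooth functions and $\eps=\sup_M|n^{-1}\sum_iT_i-\id|$, then for all $\mu,\mu'\in\cP(M)$,
\[
\W_1(\mu,\mu')\le C\Bigl(\eps+\frac1n\sum_i\W_1\bigl((T_i)_\sharp\mu,(T_i)_\sharp\mu'\bigr)\Bigr)^\gamma.
\]
\end{theorem}

\section{Statistical consistency and its limits}\label{sec:stat}

\begin{definition}[Deformation models]\label{def:model}
The class $\cF(\beta)$ consists of the laws $\Omega$ on $\cP(M)$ that have a unique barycenter $\bn$ and are the law of $(\nabla\phi)_\sharp\bn$ for a random $\beta$-smooth function $\phi$ with
\begin{equation}\label{eq:unbiased}
\E\nabla\phi(x)=x\qquad\text{for all }x\in M.
\end{equation}
In the subclass $\cF(\beta,H)$, the Hessian $\nabla^2\phi$ is also $H$-Lipschitz in operator norm.
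\end{definition}

This is the usual unbiased deformation model~\cite{BK}. Condition~\eqref{eq:unbiased} is the first-order condition for a barycenter, imposed on all of $M$ instead of $\bn$-almost everywhere. We call $\Omega$ \emph{positive} if almost every $\nu\sim\Omega$ has a density that is at least $1/(2\beta^m|M|)$ on $M$. A positive member of $\cF(\beta)$ satisfies all the hypotheses behind~\eqref{eq:source}.

\begin{theorem}[Arbitrarily slow convergence]\label{thm:slow}
Let $\beta>1+\frac1{2m-2}$. There is $c>0$ with the following property. For every sequence $r_n\to0$ there is a positive $\Omega\in\cF(\beta)$, supported on at most $2m$ measures and with $\lambda_1$ simple, such that
\[
\PP\bigl(\hat\lambda_1-\lambda_1\ge r_n\ \text{and}\ \W_1(\bn_n,\bn)\ge r_n\bigr)\ge c\qquad\text{for infinitely many }n.
\]
\end{theorem}

This is compatible with~\eqref{eq:source}. It shows that no sharpening of~\eqref{eq:source}, or of the theory of barycenters, can give a rate in $n$ under the same hypotheses.

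\begin{theorem}[Failure of uniform consistency]\label{thm:uniform}
Let $\cF=\cF(\beta)$ with $\beta>1+\frac1{2m-2}$, or let $\cF=\cF(\beta,H)$ with $\beta>1+\frac1{m-1}$ and $H\ge H_0(M,\beta)$. There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all large $n$, some positive $\Omega\in\cF$ has $\PP(\hat\lambda_1-\lambda_1\ge c)\ge c$.
\item[(b)] For every $n$ and every estimator $\tilde\lambda=\tilde\lambda(\nu_1,\dots,\nu_n)$, we have $\sup_{\Omega\in\cF}\PP(|\tilde\lambda-\lambda_1|\ge c)\ge1/4$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Rates below the critical constant]\label{thm:upper}
The bound
\[
\sup_{\Omega\in\cF}\E\Bigl[\W_1(\bn_n,\bn)+\sup_k|\hat\lambda_k-\lambda_k|\Bigr]\le Cn^{-a}
\]
holds, with $C$ independent of $n$, in each of the following cases.
\begin{enumerate}
\item[(a)] $\cF=\cF(\beta)$, $\beta<1+\frac1{2m-1}$, and $a=\gamma/(4-2\gamma)$ with $\gamma$ from Theorem~\ref{thm:stable}.
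\item[(b)] $\cF=\cF(\beta,H)$, $\beta<1+\frac1{m-1}$, $H>0$, and $a=1/2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:op}
In both cases, on the event that the geodesic from $\bn_n$ to $\bn$ is regular, $\|P\widehat\cC P^{-1}-\cC\|_{\rm HS}=O_p(n^{-a/2})$.
\end{corollary}

\begin{remark}[Scope]
The densities in Theorems~\ref{thm:slow} and~\ref{thm:uniform}(a) have no common upper bound, and none is assumed for~\eqref{eq:source}. The measures used for Theorem~\ref{thm:uniform}(b) have atoms. We do not decide what happens in $\cF(\beta)$ for $1+\frac1{2m-1}\le\beta\le1+\frac1{2m-2}$, or in $\cF(\beta,H)$ at $\beta=\frac m{m-1}$. By Remark~\ref{rem:finite}, the constant in Theorem~\ref{thm:exist}(a) cannot be lowered.
\end{remark}

\appendix
\section{Technical Details}

Inequalities for Hessians of $C^{1,1}$ functions are meant almost everywhere.

\subsection{Proof of Lemma~\ref{lem:gap}}

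Let $\Gamma(x,y)=\phi(x)+\phi^*(y)-\langle x,y\rangle\ge0$. It differs from $|x-y|^2/2$ by a function of $x$ plus a function of $y$, and it vanishes on the graph of $T$. Hence $G(\mu)=\min_\pi\int\Gamma\,d\pi$ over the couplings of $\mu$ and $\nu$, and the minimizers are the optimal plans. Testing the supremum that defines $\phi^*(y)$ at $x+(y-T(x))/\beta$ gives $\Gamma(x,y)\ge|y-T(x)|^2/(2\beta)$. For $x,z\in M$, convexity gives
\[
\Gamma(x,T(z))=\phi(x)-\phi(z)-\langle T(z),x-z\rangle\le\langle T(x)-T(z),x-z\rangle\le D|T(x)-T(z)|.
\]
The upper bound follows from~\eqref{eq:lift}, leaving the common mass of $\mu$ and $\bn$ in place.\qed

\subsection{Proof of Theorem~\ref{thm:exist}}

We first show how to make a system compact.

\begin{lemma}[Localization]\label{lem:loc}
Suppose that one potential $\phi_j$ of a $\beta$-switching system satisfies $\nabla^2\phi_j\succeq cI$ outside a bounded set, with $c>0$. For every $\beta'>\beta$ there is a compact $\beta'$-switching system with the same weights, the same $\sigma$, and the same potentials near $\supp\sigma$. Potentials of class $C^\infty$ remain so.
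\end{lemma}

\begin{proof}
Take a convex $W\in C^\infty$ that vanishes on a ball containing the bounded set and a neighborhood of $\supp\sigma$, with $\nabla^2W\preceq I$ everywhere and $\nabla^2W\succeq I/2$ outside a larger ball. Add $\eta W$ to each $\phi_i$ with $i\ne j$, and subtract $\eta(1-p_j)W/p_j$ from $\phi_j$. For small $\eta$ this gives a $(\beta+\eta)$-switching system whose Hessians are all uniformly positive definite outside a ball.

Now replace each $u_i$ by $\chi u_i$. Here $\chi(x)=\chi_0(L^{-1}\log|x|)$, and $\chi_0\colon\R\to[0,1]$ is smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The weighted sum stays zero and nothing changes on $|x|\le e^L$. Since $u_i=O(|x|^2)$ and $\nabla u_i=O(|x|)$ at infinity, the new Hessian is $\chi\nabla^2\phi_i+(1-\chi)I+O(1/L)$. Take $\eta<\beta'-\beta$ and $L$ large.
\end{proof}

\paragraph{Part (a).} We prove the following statement by induction on $d$, where $N=2d-1$ and $c=1-1/N$.
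\begin{quote}
$(S_d)$ For each $\eps\in(0,1)$ there are $u_1,\dots,u_N\in C^{1,1}(\R^d)$ with sum zero and a finitely supported $\sigma\neq0$, all supported in the open unit ball, such that each $\psi_i=c|y|^2/2+u_i$ is $(1+\eps)$-smooth and $(\nabla\psi_i)_\sharp\sigma=0$.
\end{quote}
For $d=1$ we have $c=0$, and we take $u_1=0$ and $\sigma=\delta_{1/2}-\delta_0$. Assume $(S_d)$. Write points of $\R^{d+1}$ as $x=(r\cos\vartheta,r\sin\vartheta,z)$ with $z\in\R^{d-1}$. We will choose, in this order, a large radius $R$, a small angle $\alpha=\pi/(2L)$ with $L$ an integer, and a small $\eta>0$.

\emph{Step 1: the measure.} For $k\in\mathbb Z/2L\mathbb Z$, let $S_k$ be the sector $|\vartheta-2k\alpha|\le\alpha$. For $y=(y_1,z)$, let $\iota_k(y)$ be the point with $r=R+y_1$, $\vartheta=(2k+1)\alpha$ and the same $z$. It lies on the wall between $S_k$ and $S_{k+1}$. Put
\[
\Sigma=\sum_k(-1)^k(\iota_k)_\sharp\sigma.
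\]

\emph{Step 2: the revolved potentials.} Choose $F\in C^\infty[0,\infty)$ with $F(0)=F'(0)=0$ and $\frac12\le F''\le1$, such that $F''=1$ on $[R-1,R+1]$ and $F''=\frac12$ outside $[R-2,R+2]$. Then $2F'(r)/r=1+O(1/R)$ uniformly in $r$. Define
\[
A(r)=\frac{(N+1)r^2/2-2F(r)}N,\qquad\Psi_i(x)=A(r)+\frac c2|z|^2+u_i(r-R,z).
\]
We have $A=r^2/2$ near $0$, $c\le A''\le1$, $A''=c$ on $[R-1,R+1]$, and $A''=1$ outside $[R-2,R+2]$.

By rotational symmetry, $\nabla^2\Psi_i$ is block diagonal. Its angular entry is $\partial_r\Psi_i/r=1+O(1/R)$. Its $(r,z)$ block is $\nabla^2\psi_i$ where $|r-R|\le1$, and $\operatorname{diag}(A'',cI)$ elsewhere. So $\Psi_i$ is $(1+\eps)$-smooth for large $R$. Its Hessian is uniformly positive definite outside a bounded set, since $c>0$ when $d\ge2$ and there is no variable $z$ when $d=1$. For fixed $k$, the vector $\nabla\Psi_i(\iota_k(y))$ is an affine function of $\nabla\psi_i(y)$ on the unit ball. Hence $(\nabla\Psi_i)_\sharp\Sigma=0$.

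\emph{Step 3: two new potentials.} Fix an atom $y^0$ of $\sigma$. Take $\ell\in C_c^\infty$ supported in the unit ball, equal to $1$ near $y^0$ and to $0$ near the other atoms. Put $q=|\nabla\ell|^2$, so that $|\nabla q|\le C\sqrt q$. On $S_k$ use the affine coordinates
\[
s=r\sin(\vartheta-2k\alpha),\qquad t=\frac{r\cos(\vartheta-2k\alpha)}{\cos\alpha},\qquad y=(t-R,z).
\]
On the walls, $t=r$ and $s=\pm t\sin\alpha$. Define
\[
v=(-1)^k\bigl[F(t)-F(r)+\eta\,q(y)(s^2-t^2\sin^2\alpha)\bigr]\ \text{ on }S_k,\qquad
\Psi_\pm=F(r)+\tfrac12|z|^2\pm v.
\]
The function $v$ vanishes on each wall and is odd under reflection in it, so its gradient is continuous across the walls. It has bounded Hessian in each sector, and near the axis it is homogeneous of degree two in the planar variable. Thus $v\in C^{1,1}$.

We check $\Psi_+$; the case of $\Psi_-$ follows by exchanging parities. On an odd sector, $\Psi_+$ is within $O(\eta)$ in $C^2$ of $2F(r)-F(t)+|z|^2/2$. As $\alpha\to0$, the Hessian of the latter function in the cylindrical frame converges to $\operatorname{diag}(F''(r),2F'(r)/r,I)$. The convergence is uniform because $1\le t/r\le1/\cos\alpha$ and $F''$ is eventually constant. Hence $I/4\preceq\nabla^2\Psi_+\preceq(1+\eps/2)I$ there.

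On an even sector,
\[
\Psi_+=F(t)+\tfrac12|z|^2+\eta\,q(y)(s^2-t^2\sin^2\alpha).
\]
Its Hessian is at most $(\cos^{-2}\alpha+O(\eta))I$. In the coordinates $(s,y)$, with $C$ independent of $\eta$,
\begin{equation}\label{eq:schur}
\partial_s^2\Psi_+=2\eta q,\qquad|\partial_s\nabla_y\Psi_+|\le C\eta\sqrt q,\qquad\nabla_y^2\Psi_+\succeq I/4.
\end{equation}
The Schur complement is at least $2\eta q-4C^2\eta^2q\ge0$ for small $\eta$. So $\Psi_+$ is $(1+\eps)$-smooth.

Since $q$ vanishes near $\supp\sigma$, for even $k$ and $y\in\supp\sigma$ the gradient $\nabla\Psi_+$ takes the same value at $\iota_{k-1}(y)$ and $\iota_k(y)$. These atoms have opposite masses, and each wall bounds exactly one even sector. Hence $(\nabla\Psi_+)_\sharp\Sigma=0$.

\emph{Step 4: closing the induction.} By construction,
\[
\Psi_++\Psi_-+\sum_{i=1}^N\Psi_i=(N+1)|x|^2/2.
\]
Dividing these $N+2$ functions by $c'=1-1/(N+2)$ gives a $(1+\eps)/c'$-switching system with equal weights. Apply Lemma~\ref{lem:loc}, and then a dilation $\phi\mapsto b^{-2}\phi(b\,\cdot)$ to bring all supports into the unit ball. Multiplying back by $c'$ proves $(S_{d+1})$, as $\eps$ was arbitrary. When $d+1=m$, we have $1/c'=1+\frac1{2m-2}$.

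\emph{Step 5: the tilt.} In the last induction step we make one change before localizing. Extend the coordinates $(s,y)$ of $S_0$ affinely to $\R^m$ and set $f=s\,\ell(y)\chi(s)$. Here $\chi$ is smooth, equal to $1$ for $|s|\le(R+1)\sin\alpha$ and to $0$ for $|s|\ge2R\sin\alpha$. Then $f$ is supported in the interior of $S_{-1}\cup S_0\cup S_1$, and $f=s\,\ell(y)$ on $S_0$.

The functions $\Psi_+\pm\eta f$ still satisfy~\eqref{eq:schur} on $S_0$, because $|\nabla\ell|=\sqrt q$. On $S_{\pm1}$ they are $O(\eta)$ perturbations of a strongly convex function. So they are $(1+\eps)$-smooth for small $\eta$. Their gradients still agree on the paired atoms, since $\ell$ is constant near each atom of $\sigma$. Replace $\Psi_+$ by these two functions, each with half its weight. We have
\[
\int f\,d\Sigma=2(R+y^0_1)\sin\alpha\cdot\sigma(\{y^0\})\ne0,
\]
so at least one of the two witnesses a tilt. Localization and dilation preserve the tilt, and there are now $2m$ potentials.

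\paragraph{Part (b).} Let $\theta_0,\dots,\theta_m$ be the unit vectors to the vertices of a centered regular simplex. Then $\sum_j\theta_j=0$ and $\sum_j\theta_j\theta_j^\top=\frac{m+1}mI$. Consequently the functions
\[
Q_j(x)=\frac m{2(m-1)}\bigl(|x|^2-\langle x,\theta_j\rangle^2\bigr),\qquad0\le j\le m,
\]
are $\frac m{m-1}$-smooth and average to $|x|^2/2$. Write $x=\sum_{i=1}^m\xi_i\theta_i$ and $J=[-\frac14,\frac14]\cup[\frac34,\frac54]$. Take $w\in C^\infty(\R)$ with $w''=0$ on $J$, $w''>0$ off $J$, and $w''=1$ outside a compact set. With equal weights, define
\[
\phi_0=Q_0+\eta\sum_{i=1}^mw(\xi_i),\qquad\phi_j=Q_j-\frac\eta{m-1}\sum_{i\ne j}w(\xi_i)\quad(1\le j\le m),
\]
\[
\sigma=(\delta_{\theta_0/8}-\delta_0)*(\delta_{\theta_1}-\delta_0)*\dots*(\delta_{\theta_m}-\delta_0).
\]
The potentials average to $|x|^2/2$. For $j\ge1$, $\phi_j$ is invariant under translation along $\theta_j$, and its Hessian on $\theta_j^\perp$ is $\frac m{m-1}I+O(\eta)$. So it is convex for small $\eta$, and $(\nabla\phi_j)_\sharp\sigma=0$.

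The function $\phi_0$ is convex. The atoms of $\sigma$ form $2^m$ dipoles parallel to $\theta_0$, one in each of the boxes that make up $\{\xi\in J^m\}$. In each box $\nabla\phi_0$ is constant along $\theta_0$, so $(\nabla\phi_0)_\sharp\sigma=0$. All $\xi$-coordinates of $\theta_0$ equal $-1$. Hence $\nabla^2\phi_0$ is positive definite off the boxes, and uniformly so outside a bounded set.

Take $f\in C_c^\infty$ equal to $\langle x,\theta_0\rangle$ near one box and to $0$ near the others. For small $\eta'>0$, both $\phi_0\pm\eta'f$ are convex and their gradients push $\sigma$ to zero. Moreover $|\int f\,d\sigma|=1/8$. Replace $\phi_0$ by these two functions, each with half its weight, and apply Lemma~\ref{lem:loc}.\qed

\subsection{Proof of Theorem~\ref{thm:stable}}

The assumption on $\beta$ lets us fix $\omega$ with $2m(1-1/\beta)<\omega<1$. Put $g_0=\omega/(2m)$, and define $\eta>0$ by $4\sqrt\eta=g_0\bigl(1-\sqrt{\beta(1-g_0)}\bigr)$. For $z\in M$ and $r>0$, let
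\[
I(z,r)=\{i:\ |T_i(y)-T_i(z)|\le\eta r\ \text{for some }y\in M\text{ with }|y-z|\ge r\}.
\]

\begin{lemma}[Collapsed segments at a point]\label{lem:ray}
If $r\ge\eps/\eta$, then $|I(z,r)|\le\omega n$.
\end{lemma}

\begin{proof}
For $i\in I(z,r)$, let $\theta_i$ be the unit vector from $z$ to a witness $y$. For other $i$, put $\theta_i=0$. Write $T_i=\nabla\phi_i$ and $h_i(x)=\phi_i(z+x)-\phi_i(z)-\langle T_i(z),x\rangle\ge0$. Monotonicity of $T_i$ along $[z,y]$ gives $h_i(s\theta_i)\le\eta r^2$ for $0\le s\le r$. Smoothness gives $|\nabla h_i|^2\le2\beta h_i$, so $\sqrt{2h_i}$ is $\sqrt\beta$-Lipschitz. Comparing $x$ with $\langle x,\theta_i\rangle_+\theta_i$, we obtain
\begin{equation}\label{eq:ray}
\sqrt{2h_i(x)}\le r\sqrt{2\eta}+\sqrt{\beta\bigl(|x|^2-\langle x,\theta_i\rangle_+^2\bigr)},\qquad|x|\le r.
\end{equation}

Let $e$ maximize $g(x)=n^{-1}\sum_i\langle x,\theta_i\rangle_+^2$ on the unit sphere, with value $g_*\le1$. The values of $g$ at the $2m$ signed coordinate vectors sum to $|I(z,r)|/n$. So if the lemma fails, then $g_*>g_0$. The Lagrange condition is $g_*e=n^{-1}\sum_i\langle e,\theta_i\rangle_+\theta_i$. For $x=rg_*e$, the point $z+x$ is therefore a convex combination of $z$ and the points $z+r\theta_i$, and so lies in $M$. Integrating $n^{-1}\sum_iT_i$ along $[z,z+x]$ gives
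\[
\frac1n\sum_i2h_i(x)\ge|x|^2-4\eps|x|\ge r^2(g_*^2-4\eta).
\]
With~\eqref{eq:ray} and Minkowski's inequality, this yields $g_*\le(2+\sqrt2)\sqrt\eta+g_*\sqrt{\beta(1-g_*)}$. As $g_*>g_0$, this contradicts the choice of $\eta$.
\end{proof}

Put $q=(1+\omega)/2$, $L=1/(\eta(q-\omega))$ and $K=1+\beta L$. Let $\sigma_0=\mu-\mu'$, and let $\Delta$ be any positive number with $\Delta\ge\eps+n^{-1}\sum_i\|(T_i)_\sharp\sigma_0\|$. We construct signed measures $\sigma_k$ of mass zero on $M$ such that
\[
\sigma_k^+(M)\le q^k,\qquad\frac1n\sum_i\|(T_i)_\sharp\sigma_k\|\le K^k\Delta,\qquad\|\sigma_k-\sigma_{k+1}\|\le LK^k\Delta.
\]
Given $\sigma_k$, set $r=LK^k\Delta/q^k\ge\eps/\eta$. Let $\pi_i$ attain~\eqref{eq:lift} for $T_i$ and $\sigma_k$. If $|x-y|\ge r$, then either $i\in I(x,r)$ or $|T_i(x)-T_i(y)|>\eta r$. By Lemma~\ref{lem:ray} and Markov's inequality,
\[
\frac1n\sum_i\pi_i\{|x-y|\ge r\}\le\omega q^k+\frac{K^k\Delta}{\eta r}=q^{k+1}.
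\]
Choose $i$ whose term is at most $q^{k+1}$, and put $\sigma_{k+1}=\int_{|x-y|\ge r}(\delta_x-\delta_y)\,d\pi_i$. Then $\sigma_{k+1}^+(M)\le q^{k+1}$ and $\|\sigma_k-\sigma_{k+1}\|\le rq^k=LK^k\Delta$. The remaining bound for $\sigma_{k+1}$ follows because the maps are $\beta$-Lipschitz.

Summing the increments gives $\|\sigma_0\|\le K^k\Delta+Dq^k$. For $\Delta\le1$, take $k=\lceil\log(1/\Delta)/\log(K/q)\rceil$ to obtain
\[
\|\sigma_0\|\le(K+D)\Delta^\gamma,\qquad\gamma=\frac{\log(1/q)}{\log(K/q)}.
\]
For $\Delta>1$ the same bound holds because $\|\sigma_0\|\le D$.\qed

\begin{remark}\label{rem:finite}
Every switching system has $\beta\ge1+\frac1{2m-2}$. Indeed, let $z$ be a vertex of the convex hull of $\supp\sigma$. Each $\nabla\phi_i$ identifies $z$ with another atom, in some direction $\theta_i$, and after a rotation all $\theta_i$ have nonnegative last coordinate. The values of $g(x)=\sum_ip_i\langle x,\theta_i\rangle_+^2$ at $\pm e_1,\dots,\pm e_{m-1},e_m$ then sum to $1$. For small $x$, \eqref{eq:ray} holds with $\eta=0$, and averaging its square gives $|x|^2\le\beta(|x|^2-g(x))$. Hence $1\le\beta(1-\frac1{2m-1})$.
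\end{remark}

\subsection{Proof of Theorems~\ref{thm:slow} and~\ref{thm:uniform}}

Take a compact tilted $\beta$-switching system from Theorem~\ref{thm:exist}. After dilating, relabeling and multiplying $\sigma$ by a constant, we may assume that all supports lie in $B(0,1/2)$, that $\sigma^\pm$ are probability measures, and that
\[
\kappa:=\int u_1\,d\sigma>0.
\]

\emph{Step 1: the population.} Fix a closed ball $B_0$ in the interior of $M$ and a nonzero $u_0\in C^\infty$ supported in $B_0$, with $\|\nabla^2u_0\|\le\frac12\min(1,\beta-1)$. Put $a_i=\mathbf 1_{i=1}-p_1$. The term $a_iu_0$ below will determine the leading eigenvector.

Fix an interior point $x_*\notin B_0$ of $M$ and a unit vector $e$. For small $\rho_1>0$, let $\rho_{k+1}=\rho_k^2$, $x_k=x_*+4\rho_ke$ and $B_k=B(x_k,\rho_k)$. The doubled balls $2B_k$ are disjoint and lie in $M\setminus B_0$, and $\sum_k\rho_k\le1/2$. Given $\eps_k\in(0,1/2)$, mollify $\sigma^\pm$ with a kernel supported in $B(0,\eps_k)$. Let $\sigma_k^\pm$ be the image of the result under $x\mapsto x_k+\rho_kx$. Define
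\[
U_i(x)=a_iu_0(x)+\sum_{k\ge1}(1-\eps_k)\rho_k^2\,u_i\Bigl(\frac{x-x_k}{\rho_k}\Bigr),\qquad T_i=\id+\nabla U_i,
\]
\[
\bn=\Bigl(1-\sum_k\rho_k\Bigr){\rm Unif}(M)+\sum_k\rho_k\sigma_k^+,\qquad\nu^{(i)}=(T_i)_\sharp\bn,\qquad\Omega=\sum_ip_i\delta_{\nu^{(i)}}.
\]
The summands of $U_i$ have disjoint supports and the series converges in $C^1$. So $\Phi_i=|x|^2/2+U_i$ is $\beta$-smooth, and $\sum_ip_iU_i=0$.

Adding a single summand to $|x|^2/2$ gives a strongly convex function. Therefore $T_i$ is a bi-Lipschitz bijection of each ball $B_k$, $k\ge0$, and it is the identity elsewhere. It follows that $\nu^{(i)}$ is absolutely continuous, with density at least $1/(2\beta^m|M|)$ on $M$. By Section~\ref{sec:prelim}, $\bn$ is the unique barycenter. Thus $\Omega$ is a positive member of $\cF(\beta)$.

Below, $C$ depends only on the system, $u_0$, $M$ and $\beta$. We will fix a small $\eta\in(0,1)$ in terms of these constants, and then $\rho_1$ in terms of $\eta$.

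\emph{Step 2: the leading eigenvector.} The nonzero eigenvalues of $\cC$ are those of the matrix
\[
\sqrt{p_ip_j}\,\langle\nabla U_i,\nabla U_j\rangle_{\bn}=\sqrt{p_ip_j}\,a_ia_j\|\nabla u_0\|_{\bn}^2+O(\rho_1^2).
\]
The first term has rank one and norm bounded away from zero. For small $\rho_1$, uniformly in $(\eps_k)$, the eigenvalue $\lambda_1$ is therefore simple. It has a unit eigenvector $(\sqrt{p_i}\,b_i)_i$ with $|b_i-a_i/\sqrt{p_1(1-p_1)}|\le\eta$. Put $\Lambda=|\sum_ip_ib_i\nabla U_i|^2$. Since $\sum_ip_ia_iU_i=p_1U_1$,
\begin{equation}\label{eq:Lambda}
\lambda_1=\int\Lambda\,d\bn,\qquad
\Lambda=\frac{p_1}{1-p_1}|\nabla U_1|^2+\sum_{i,j}c_{ij}\langle\nabla U_i,\nabla U_j\rangle,\qquad|c_{ij}|\le C\eta.
\end{equation}
We will also use the identity
\begin{equation}\label{eq:legendre}
|\nabla U_1|^2+2U_1=|T_1|^2-2\Phi_1^*\circ T_1,
\end{equation}
which follows from $\Phi_1^*(T_1(x))=\langle x,T_1(x)\rangle-\Phi_1(x)$. The function $\Phi_1^*$ is $C$-Lipschitz on $M$, because $T_1(M)=M$.

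\emph{Step 3: what stays fixed under sampling.} Let $\hat p$ be the empirical frequencies of the labels $i$, and let $\zeta=\sqrt n(\hat p-p)+(1,0,\dots,0)-p$. The multinomial central limit theorem has a nondegenerate limit on the hyperplane of vectors with sum zero. So the event $\mathcal E_n=\{\sum_i|\zeta_i|\le\eta\}$ has probability at least some $c(\eta)>0$ for all large $n$. We work on this event. There $|\hat p-p|\le Cn^{-1/2}$ and
\[
V:=\sqrt n\sum_i\hat p_iU_i=-U_1+\sum_i\zeta_iU_i.
\]
Write $\tau=\bn_n-\bn$. Inequality~\eqref{eq:basic} with $\mu=\bn$ gives $G_i(\bn_n)\le Cn^{-1/2}$ for every $i$, once $n$ is large. Let $\hat v_i$ denote the displacement from $\bn_n$ to $\nu^{(i)}$. By Lemma~\ref{lem:gap},
\begin{equation}\label{eq:close}
\|\hat v_i-\nabla U_i\|_{\bn_n}\le Cn^{-1/4},\qquad\Bigl|\int g\circ T_1\,d\tau\Bigr|\le C\operatorname{Lip}(g)\,n^{-1/4}.
\end{equation}

Fix $k\ge1$. We write $R_n$ for any quantity bounded in absolute value by $C_kn^{-1/4}$. Here $C_k$ may depend on the radii and on $\eps_1,\dots,\eps_{k-1}$, but \emph{not} on $\eps_j$ for $j\ge k$.

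Let $S$ equal $T_1$ on $B_0\cup\dots\cup B_{k-1}$ and the identity elsewhere. It is the gradient of a strongly convex function, so $S^{-1}$ is $C_k$-Lipschitz. If $f$ is Lipschitz and constant on each $B_j$ with $j\ge k$, then $f=(f\circ S^{-1})\circ T_1$. Hence~\eqref{eq:close} gives $\int f\,d\tau=\operatorname{Lip}(f)R_n$. A cutoff equal to $1$ on $B_k$ and to $0$ outside $2B_k$ shows that $\bn_n(B_k)\le\bn(2B_k)+R_n\le C\rho_k+R_n$.

Now let $f$ be $U_i$ or $\langle\nabla U_i,\nabla U_j\rangle$. Its part supported in $B_0\cup\dots\cup B_{k-1}$ contributes $R_n$ to $\int f\,d\tau$. On $B_k$ we have $|f|\le C\rho_k^2$, and on later balls $|f|\le C\rho_k^4$. Therefore
\begin{equation}\label{eq:size}
\Bigl|\int U_i\,d\tau\Bigr|+\Bigl|\int\langle\nabla U_i,\nabla U_j\rangle\,d\tau\Bigr|\le C\rho_k^3+R_n.
\end{equation}

\emph{Step 4: the switch.} Suppose that $\eps_k\le1/n$, and consider the competitor $\mu=\bn+\rho_k(\sigma_k^--\sigma_k^+)$. The switching property gives $\W_1((T_i)_\sharp\mu,\nu^{(i)})\le C\eps_k$. So $G_i(\mu)\le C/n$ by Lemma~\ref{lem:gap}. Also
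\[
\int U_i\,d(\mu-\bn)=-\rho_k^3\int u_i\,d\sigma+O(\eps_k).
\]
Multiplying~\eqref{eq:basic} by $\sqrt n$ and dropping its nonnegative left side, we get
\[
\int V\,d\tau\ge\int V\,d(\mu-\bn)-Cn^{-1/2}\ge(\kappa-C\eta)\rho_k^3+R_n.
\]
By~\eqref{eq:size}, this implies
\begin{equation}\label{eq:moved}
-\int U_1\,d\tau\ge(\kappa-C\eta)\rho_k^3+R_n.
\end{equation}
By~\eqref{eq:legendre} and~\eqref{eq:close}, $\int|\nabla U_1|^2\,d\tau=-2\int U_1\,d\tau+R_n$.

Finally, test the matrix $\bigl(\sqrt{\hat p_i\hat p_j}\langle\hat v_i,\hat v_j\rangle_{\bn_n}\bigr)$ on the unit vector $(\sqrt{p_i}\,b_i)_i$. With~\eqref{eq:close} this gives $\hat\lambda_1\ge\int\Lambda\,d\bn_n+R_n$. From~\eqref{eq:Lambda}, \eqref{eq:size} and~\eqref{eq:moved},
\[
\hat\lambda_1-\lambda_1\ge\int\Lambda\,d\tau+R_n\ge\Bigl(\frac{2p_1\kappa}{1-p_1}-C\eta\Bigr)\rho_k^3+R_n.
\]
Fix $\eta$ so small that the coefficients of $\rho_k^3$ here and in~\eqref{eq:moved} are positive. Since $U_1$ is $C$-Lipschitz, there is $c'>0$ such that, on $\mathcal E_n$, for large $n$ and $\eps_k\le1/n$,
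\begin{equation}\label{eq:final}
\min\{\hat\lambda_1-\lambda_1,\ \W_1(\bn_n,\bn)\}\ge c'\rho_k^3-C_kn^{-1/4}.
\end{equation}

\emph{Step 5: conclusion.} For Theorem~\ref{thm:slow}, suppose that $\eps_1,\dots,\eps_{k-1}$ have been chosen. Take a large $n_k>n_{k-1}$ with $r_{n_k}+C_kn_k^{-1/4}\le c'\rho_k^3$, and set $\eps_k=1/n_k$. Later choices do not affect $C_k$, so~\eqref{eq:final} proves the claim at every $n_k$.

For Theorem~\ref{thm:uniform}(a), keep only the term $k=1$ in $U_i$ and $\bn$, and take $\eps_1=1/n$. The same argument gives~\eqref{eq:final} with $k=1$. For the system of Theorem~\ref{thm:exist}(b), the third derivatives of $U_i$ are bounded uniformly in $\eps_1$. This determines $H_0$.

For Theorem~\ref{thm:uniform}(b), again keep only $k=1$, but take $\eps_1=0$ and do not mollify. The measures $\mu^\pm=(1-\rho_1){\rm Unif}(M)+\rho_1\sigma_1^\pm$ then have the same images $\nu^{(i)}\in\cP(M)$. For $t=1/(2n)$, set
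\[
\Omega^\pm=(1-t)\sum_ip_i\delta_{\nu^{(i)}}+t\,\delta_{\mu^\pm}.
\]
The measure $\mu^\pm$ minimizes both parts of the barycenter functional of $\Omega^\pm$, and is the only minimizer of the second. So $\Omega^\pm\in\cF$, the additional potential being $|x|^2/2$.

Define $\Lambda$ as in Step~2 with $\bn=\mu^+$. By~\eqref{eq:legendre}, $\int|\nabla U_1|^2\,d(\mu^--\mu^+)=2\kappa\rho_1^3$. Hence, for $\eta$ small enough,
\[
\lambda_1(\Omega^-)-\lambda_1(\Omega^+)\ge(1-t)\int\Lambda\,d(\mu^--\mu^+)\ge\frac12\Bigl(\frac{2p_1\kappa}{1-p_1}-C\eta\Bigr)\rho_1^3>0.
\]
This bound does not depend on $n$. The two laws of the sample are within $nt=1/2$ in total variation. Any estimator therefore misses one of the two values by at least half their difference, with probability at least $1/4$.\qed

\subsection{Proof of Theorem~\ref{thm:upper} and Corollary~\ref{cor:op}}

Write $\nu_i=(T_i)_\sharp\bn$, where $T_i=\nabla\phi_i$ and the $\phi_i$ are i.i.d. The fields $v_i=T_i-\id$ are centered and $\beta$-Lipschitz on $M$. They are bounded there by $(1+\beta)D$, since $T_i$ maps $\supp\bn$ into $M$. Let $\pi_i$ be the optimal plans from $\bn_n$ to $\nu_i$, and put
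\[
\eps_n=\sup_M\Bigl|\frac1n\sum_iv_i\Bigr|,\qquad W_n=\W_1(\bn_n,\bn),\qquad d_n^2=\frac1n\sum_i\int|y-T_i(x)|^2\,d\pi_i.
\]
All three quantities are bounded. By Hoeffding's inequality, each coordinate of $n^{-1/2}\sum_iv_i$ has sub-Gaussian increments in the Euclidean metric. Dudley's entropy bound on $M$ then gives $\E\eps_n\le Cn^{-1/2}$. By Lemma~\ref{lem:gap}, by~\eqref{eq:basic} with $\mu=\bn$, and by Jensen's inequality,
\begin{equation}\label{eq:dn}
d_n^2\le2\beta\eps_nW_n,\qquad\frac1n\sum_i\W_1\bigl((T_i)_\sharp\bn_n,\nu_i\bigr)\le d_n,\qquad\frac1n\sum_i\|\hat v_i-v_i\|_{\bn_n}^2\le d_n^2.
\end{equation}

\emph{Reduction to $W_n+d_n$.} The operator $\widetilde\cC=n^{-1}\sum_iv_i\otimes v_i$ on $L^2(\bn;\R^m)$ is an average of bounded i.i.d.\ terms, so $\E\|\widetilde\cC-\cC\|_{\rm HS}\le Cn^{-1/2}$. The functions $\langle v_i,v_j\rangle$ are $C$-Lipschitz on $M$. Hence the matrices $n^{-1}\langle\hat v_i,\hat v_j\rangle_{\bn_n}$ and $n^{-1}\langle v_i,v_j\rangle_{\bn}$ differ by at most $C(W_n+d_n)$ in Frobenius norm. Weyl's inequality gives
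\[
\sup_k|\hat\lambda_k-\lambda_k|\le C(W_n+d_n)+\|\widetilde\cC-\cC\|_{\rm HS}.
\]
It remains to prove $\E(W_n+d_n)\le Cn^{-a}$.

\emph{Case (a).} Theorem~\ref{thm:stable} and~\eqref{eq:dn} give $W_n\le C(\eps_n+d_n)^\gamma$. So either $W_n\le\eps_n$ or $W_n\le C(\eps_nW_n)^{\gamma/2}$. In both cases $W_n+d_n\le C\eps_n^{\gamma/(2-\gamma)}$, and Jensen's inequality finishes the proof.

\emph{Case (b).} Put $b=m-(m-1)\beta>0$. By~\eqref{eq:unbiased}, $\E\nabla^2\phi=I$ on $M$. The smallest eigenvalue of $\nabla^2\phi(z)$ is at least $\operatorname{tr}\nabla^2\phi(z)-(m-1)\beta$, so its mean is at least $b$. It is also at most $\beta$. Hence
\[
\PP\bigl(\nabla^2\phi(z)\succeq bI/2\bigr)\ge b/(2\beta),\qquad z\in M.
\]
Let $\rho=b/(8H)$. Cover $M$ by finitely many balls $B(z_l,\rho)$ with $z_l\in M$, and take a subordinate Lipschitz partition of unity $(\chi_l)$. Call $i$ \emph{good for $l$} if $\nabla^2\phi_i(z_l)\succeq bI/2$. Outside an event of probability $Ce^{-cn}$, every $l$ has at least $bn/(4\beta)$ good indices.

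If $i$ is good for $l$, then $\nabla^2\phi_i\succeq bI/4$ on $B(z_l,2\rho)$. By convexity, $|T_i(x)-T_i(y)|\ge\frac b4\min(|x-y|,\rho)$ whenever $x\in B(z_l,\rho)$. So for $1$-Lipschitz $f$ with $|f|\le D$ on $M$,
\[
|(\chi_lf)(x)-(\chi_lf)(y)|\le C|T_i(x)-T_i(y)|,\qquad x,y\in M.
\]
By~\eqref{eq:lift}, $|\int\chi_lf\,d(\bn_n-\bn)|\le C\,\W_1((T_i)_\sharp\bn_n,\nu_i)$. Averaging over good $i$ and summing over $l$ gives $W_n\le Cd_n$. With~\eqref{eq:dn}, we get $W_n+d_n\le C\eps_n$. The exceptional event contributes $Ce^{-cn}$ to the expectation.

\emph{The corollary.} Let $(\mu_t)$ be the geodesic from $\bn_n$ to $\bn$. Each $v_i$ is the gradient of a $C^{1,1}$ function, so it is tangent at every $\mu_t$. One step of translation and projection from $\mu_s$ to $\mu_t$ therefore moves $v_i$ by at most $\beta\W_2(\mu_s,\mu_t)$. The steps are contractions, so these errors add, and in the limit $\|Pv_i-v_i\|_{\bn}\le\beta\W_2(\bn_n,\bn)\le\beta\sqrt{DW_n}$. Since $P$ is an isometry, \eqref{eq:dn} gives
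\[
\|P\widehat\cC P^{-1}-\cC\|_{\rm HS}\le C\bigl(d_n+\sqrt{W_n}\bigr)+\|\widetilde\cC-\cC\|_{\rm HS}.
\]
The right side is $O_p(n^{-a/2})$.\qed

\end{document}
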